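# Approximate Fixed Points of Mappings of Affine Type and Vector Quasi-variational-like Inequalities without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mapping is said to be of affine type if it has the form $F(x)=L(x)x+b(x)$, where the operator $L(x)$ and the vector $b(x)$ depend continuously on $x$ and, for bounded $x$, stay in norm compact sets. We prove that every self-mapping of affine type of a bounded closed convex set with nonempty interior in a Banach space has approximate fixed points. No contraction, monotonicity or Fredholm condition is imposed on the operators $L(x)$. From a set-valued version we obtain approximate solutions, on balls of a Hilbert space, of generalized vector quasi-variational-like inequalities with finitely many criteria, data and constraints of affine type, and a Slater condition. An escaping sequence condition then gives exact solutions. In particular, the variational inequality of an arbitrary bounded linear operator is approximately solvable on every nonempty bounded set defined by finitely many continuous convex quadratic inequalities.

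**Key words:** generalized vector quasi-variational-like inequality, approximate fixed point, escaping sequence, semi-Fredholm operator, diagonal convexity

**MR subject classification:** 49J40, 47H10, 47H11

## 1 Introduction

The theory of vector variational inequalities goes back to Giannessi [1]. One of its aims is to prove existence without monotonicity of the operator and without compactness of the feasible set. Peng and Rong [2], Xiao *et al.* [3] and Gao and Feng [4] obtained results in this direction. In [4], the feasible set is a countable union of compact convex sets, the data are continuous for the same topology, and a condition on escaping sequences is imposed.

These assumptions are restrictive in an infinite-dimensional Hilbert space. In the norm topology, the feasible set cannot contain a ball. In the weak topology, a linear operator $A$ on a ball is admitted only if its quadratic form is weakly continuous there. The usual remedies are pseudomonotonicity in the sense of Brezis [5], the existence of a potential (Ekeland [6]), or smallness of the ball (Ricceri [7]).

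There are real obstacles to going further. Frasca and Villani [8] found affine variational inequalities on a ball with no solution. Ernst and Théra [9] proved that the variational inequalities of a linear operator are solvable on all bounded closed convex sets only if the operator is pseudomonotone. Even approximate solutions may be missing: every noncompact closed convex set in a Banach space has a Lipschitz self-mapping without approximate fixed points (Benyamini and Sternfeld [10], Lin and Sternfeld [11]).

In this paper, we prove an existence principle that uses neither monotonicity, nor a potential, nor weak continuity. Its basic case is the following. Let $L_1,\dots,L_d$ be arbitrary bounded linear operators on a Banach space, let $b_1,\dots,b_d$ be vectors, and let $g_1,\dots,g_d$ be bounded norm continuous real functions. If
$$F(x)=\sum_{i=1}^d g_i(x)(L_ix+b_i)\tag{1.1}$$
maps the closed unit ball into itself, then $\inf_{\|x\|\le1}\|x-F(x)\|=0$. The general form is a Leray–Schauder alternative (Theorem 3.1). On convex sets with nonempty interior, it contains both Schauder's theorem and the approximate fixed point property of continuous affine mappings.

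We apply this principle to the problem of [4] in a Hilbert space with its norm topology, for finitely many criteria and for data and constraints of affine type. Under a Slater condition we obtain feasible approximate solutions on balls (Theorem 3.2). Under an additional escaping sequence condition we obtain exact solutions (Theorem 3.3). Three examples show the limits of these results.

The closest earlier work known to us is the degree theory for quasilinear Fredholm mappings of Shnirelman [12] and of Fitzpatrick and Pejsachowicz [13]. It treats mappings $L(x)x+b(x)$ for which every $L(x)$ is Fredholm of index zero. The finite-dimensional reduction and the counting modulo 2 used below come from that circle of ideas (see also Smale [14]). The new step is the removal of the Fredholm hypothesis. At the boundary of the Fredholm region, the frozen linear equation has many approximate null vectors. We add them to its solutions, which changes the residual very little and pushes the solutions out of the ball.

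## 2 Preliminaries

All spaces are real and carry their norm topologies. For Banach spaces $E$ and $Y$, we denote by $L(E,Y)$ the space of bounded linear operators and by $\langle s,x\rangle$ the value of $s\in L(E,Y)$ at $x$. We write $\mathrm{Aff}(E,Y)$ for the space of mappings $x\mapsto Lx+b$, with norm $\|L\|+\|b\|$, and $B_R$ for the closed ball of radius $R$ about $0$. Inner products are written $(\cdot|\cdot)$.

Let $E$ be a Hilbert space and $Z$ be finite-dimensional. Let $C:E\to2^Z$, $D:E\to2^E$ and $T:E\to2^{L(E,Z)}$ be set-valued mappings, and let $\eta:E\times E\to E$ and $H:E\times E\to Z$ be single-valued. The generalized vector quasi-variational-like inequality problem (GVQVLIP) is to find $\bar x\in D(\bar x)$ and $\bar s\in T(\bar x)$ such that
$$\langle \bar s,\eta(y,\bar x)\rangle+H(\bar x,y)\notin-\mathrm{int}\,C(\bar x),\qquad y\in D(\bar x).\tag{2.1}$$
This is the problem of [4] with single-valued $H$ and with the auxiliary mapping $A$ of [4] absorbed into $T$. Unlike [4], we require $\bar s$ to be independent of $y$.

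Fix a vector $e$ interior to all the cones $C(x)$. A point $\bar x\in D(\bar x)\cap B_R$ is called an *$\varepsilon$-solution on $B_R$* if, for some $\bar s\in T(\bar x)$,
$$\langle \bar s,\eta(y,\bar x)\rangle+H(\bar x,y)+\varepsilon e\notin-\mathrm{int}\,C(\bar x),\qquad y\in D(\bar x)\cap B_R.\tag{2.2}$$

We mention two special cases.

(i) If $H=0$, then (2.1) is the strong form of the problem studied in [2].

(ii) Let $Z=\mathbb R$, $C(x)=[0,\infty)$, $e=1$, $\eta(y,x)=y-x$, $H=0$ and $D(x)=K\subseteq B_R$, and let $T$ be single-valued. Then (2.2) becomes
$$(T\bar x\,|\,y-\bar x)\ge-\varepsilon,\qquad y\in K.\tag{2.3}$$

We now collect the definitions and lemmas used in Section 3. A single-valued (respectively, set-valued) mapping is called *compact* if it is continuous (respectively, upper semicontinuous) and maps bounded sets into compact sets.

**Definition 2.1** *Let $E,Y$ be Banach spaces and $X\subseteq E$.*

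(i) *A mapping $F:X\to Y$ is of affine type if $F(x)=L(x)x+b(x)$ for some compact mappings $L:X\to L(E,Y)$ and $b:X\to Y$.*

(ii) *A mapping $F:X\to2^Y$ is of affine type if $F(x)=\{a(x):a\in\widehat F(x)\}$ for some compact mapping $\widehat F:X\to2^{\mathrm{Aff}(E,Y)}$ with nonempty closed convex values.*

In case (i), $\widehat F(x)$ denotes the affine mapping $u\mapsto L(x)u+b(x)$. The operators $L(x)$ themselves need not be compact. Every bounded linear operator, every compact mapping and every mapping (1.1) is of affine type.

**Definition 2.2** [4] *$H$ is vector $0$-diagonally convex in the second argument if $\sum_i\alpha_iH(x,y_i)\notin-\mathrm{int}\,C(x)$ for every finite convex combination $x=\sum_i\alpha_iy_i$.*

An operator $M\in L(E,E)$ is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Equivalently, it is bounded below on some closed subspace of finite codimension.

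**Lemma 2.1** [15] *Let $E$ be a Banach space.*

(i) *The upper semi-Fredholm operators form an open set, on which the index, with values in $\mathbb Z\cup\{-\infty\}$, is locally constant.*

(ii) *If $M$ is upper semi-Fredholm, $\{x_n\}$ is bounded and $\{Mx_n\}$ converges, then $\{x_n\}$ has a convergent subsequence.*

**Lemma 2.2** [16] *Let $X$ be a metric space, $P$ be a convex subset of a Banach space, and $\Gamma:X\to2^P$ be upper semicontinuous with nonempty convex values. For each $\delta>0$ there is a continuous $g:X\to P$ such that every $y\in X$ admits $x\in X$ and $p\in\Gamma(x)$ with $d(x,y)<\delta$ and $\|g(y)-p\|<\delta$.*

The next lemma is the homotopy invariance of the degree modulo 2.

**Lemma 2.3** [17] *Let $\mathcal M$ be a smooth $n$-dimensional manifold without boundary, and let $h:[0,1]\times\mathcal M\to\mathbb R^n$ be continuous with compact zero set. Suppose that $h(0,\cdot)$ is smooth and has exactly one zero, at which its derivative is invertible. Then $h(1,\cdot)$ has a zero.*

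The last lemma adapts Mazur's construction of basic sequences.

**Lemma 2.4** *Let $V$ be a finite-dimensional subspace of a Banach space $E$, and let $\delta>0$. Suppose that none of $M_1,\dots,M_k\in L(E,E)$ is upper semi-Fredholm. Then there are unit vectors $v_1,\dots,v_k$ with $\|M_jv_j\|\le\delta$ and*
$$\mathrm{dist}\Big(\sum_j\alpha_jv_j,\,V\Big)\ge\frac14\max_j|\alpha_j|,\qquad \alpha\in\mathbb R^k.$$

*Proof.* Suppose that $v_1,\dots,v_{j-1}$ have been chosen. Take a finite set $\Phi_j$ of functionals of norm at most one such that $\max_{\varphi\in\Phi_j}|\varphi(u)|\ge\|u\|/2$ on $V+\mathrm{span}\{v_1,\dots,v_{j-1}\}$. The operator $M_j$ is not bounded below on the common kernel of $\Phi_1\cup\dots\cup\Phi_j$. Hence this kernel contains a unit vector $v_j$ with $\|M_jv_j\|\le\delta$.

Let $u\in V$ and $z_j=u+\sum_{i\le j}\alpha_iv_i$. The functionals in $\Phi_j$ vanish at $z_k-z_{j-1}$, so $\|z_{j-1}\|\le2\|z_k\|$. Therefore $|\alpha_j|=\|z_j-z_{j-1}\|\le4\|z_k\|$. ∎

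## 3 Existence Results

We first prove the fixed point results, which hold in every Banach space, and then turn to GVQVLIP. The following lemma is the main step.

**Lemma 3.1** *Let $E$ be a Banach space, $L_1,\dots,L_d\in L(E,E)$, $b_1,\dots,b_d\in E$ and $R>0$. Let $g:E\to\mathbb R^d$ be bounded and continuous, with $g(y)=0$ for $\|y\|\ge R$. Then for every $\varepsilon>0$ there is $y$ with $\|y\|<R$ and*
$$\Big\|y-\sum_{i=1}^dg_i(y)(L_iy+b_i)\Big\|\le\varepsilon.\tag{3.1}$$

*Proof.* Let $|\cdot|$ be the maximum norm of $\mathbb R^d$, and put
$$M_p=I-\sum_ip_iL_i,\qquad b(p)=\sum_ip_ib_i,\qquad p\in\mathbb R^d.$$
Dividing the pairs $(L_i,b_i)$ by a constant and multiplying $g$ by it, we may assume that $\|M_p-M_q\|\le|p-q|$. Let $\rho=\sup|g|$, and define
$$\Omega=\{p: M_p\text{ is Fredholm of index }0\},\qquad \omega(p)=\mathrm{dist}(p,\partial\Omega),$$
with $\omega=\infty$ if $\partial\Omega=\emptyset$. The set $\Omega$ is open and contains $\{|p|<1\}$, so $\omega(0)\ge1$. By Lemma 2.1(i), $M_q$ is not upper semi-Fredholm for any $q\in\partial\Omega$.

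Put $\Lambda=2^{d+2}(R+1)$ and fix $0<\delta\le1/4$ with $4\delta\Lambda\le\varepsilon$. The open set
$$\Omega_0=\{p\in\Omega:|p|<\rho+1,\ \omega(p)>\delta/2\}$$
contains $0$, and its closure is a compact subset of $\Omega$. The set
$$S=\{x\in B_{R+\Lambda}: M_px=b(p)\text{ for some }p\in\overline{\Omega_0}\}$$
is compact. Indeed, it is closed, and if $x_n\in B_{R+\Lambda}$, $M_{p_n}x_n=b(p_n)$ and $p_n\to p\in\overline{\Omega_0}$, then $M_px_n\to b(p)$, so Lemma 2.1(ii) applies. Choose a finite-dimensional subspace $V$ with $\mathrm{dist}(x,V)\le1$ for all $x\in S$.

*Step 1. A correction by approximate null vectors.* For $z\in\delta\mathbb Z^d$ let
$$\phi_z(p)=\prod_{i=1}^d\big(1-|p_i-z_i|/\delta\big)_+ .$$
These functions form a partition of unity. At most $2^d$ of them are positive at any point, and $\phi_z(p)>0$ implies $|p-z|<\delta$.

Let $J$ be the finite set of $z\in\delta\mathbb Z^d$ with $|z|\le\rho+\delta$ and $\omega(z)\le2\delta$. For $z\in J$ choose $q_z\in\partial\Omega$ with $|z-q_z|\le2\delta$. Apply Lemma 2.4 to $V$ and the operators $M_{q_z}$ to obtain unit vectors $v_z$, and set
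$$w(p)=\Lambda\sum_{z\in J}\phi_z(p)v_z .$$
If $z\in J$ and $\phi_z(p)>0$, then $|p-q_z|\le3\delta$, so $\|M_pv_z\|\le4\delta$. Also $0\notin J$. Thus $w$ is continuous and
$$w(0)=0,\qquad\|w(p)\|\le\Lambda,\qquad\|M_pw(p)\|\le\varepsilon,\qquad p\in\mathbb R^d.\tag{3.2}$$
If $|p|\le\rho$ and $\omega(p)\le\delta$, then every $z$ with $\phi_z(p)>0$ lies in $J$, and one of them has $\phi_z(p)\ge2^{-d}$. Hence
$$\mathrm{dist}(w(p),V)\ge R+1\qquad\text{if }|p|\le\rho\text{ and }\omega(p)\le\delta.\tag{3.3}$$

*Step 2. Reduction to finite dimension.* Surjectivity is an open condition on operators, and $\overline{\Omega_0}$ is compact. So there is a finite-dimensional subspace $W$ containing $b_1,\dots,b_d$ such that $M_pE+W=E$ for all $p\in\overline{\Omega_0}$. Let $\pi:E\to E/W$ be the quotient mapping. For $p\in\Omega_0$ the operator $\pi M_p$ is onto and has index $\dim W$. By the implicit function theorem,
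$$\mathcal M=\{(p,x)\in\Omega_0\times E:\pi M_px=0\}$$
is a smooth manifold without boundary of dimension $d+\dim W$. Define $h:[0,1]\times\mathcal M\to\mathbb R^d\times W$ by
$$h(t,p,x)=\big(p-t\,g(x+w(p)),\ M_px-b(p)\big).$$
The only zero of $h(0,\cdot)$ is $(0,0)$. The tangent space of $\mathcal M$ there is $\mathbb R^d\times W$, and the derivative is the invertible mapping $(p,x)\mapsto(p,x-b(p))$.

*Step 3. The zero set of $h$ is compact.* Let $h(t,p,x)=0$ and $y=x+w(p)$. Clearly $|p|\le\rho$. If $\|y\|\ge R$, then $p=0$, hence $x=0$ and $y=w(0)=0$, a contradiction. So $\|y\|<R$, and $x\in S$ by (3.2). It follows that
$$\mathrm{dist}(w(p),V)\le\|y\|+\mathrm{dist}(x,V)<R+1.$$
By (3.3), $p$ belongs to
$$Q=\{p\in\Omega:|p|\le\rho,\ \omega(p)\ge\delta\},$$
which is a compact subset of $\Omega_0$. The zero set of $h$ is therefore the closed subset of $[0,1]\times Q\times S$ defined by the equations $p=t\,g(x+w(p))$ and $M_px=b(p)$. Hence it is compact.

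By Lemma 2.3, $h(1,p,x)=0$ for some $(p,x)$. The point $y=x+w(p)$ satisfies $\|y\|<R$, $g(y)=p$ and $M_py-b(p)=M_pw(p)$. Now (3.1) follows from (3.2). ∎

**Theorem 3.1** *Let $U$ be a bounded open neighborhood of $0$ in a Banach space $E$. Let $P$ be a compact convex subset of a Banach space, and let $p\mapsto F_p$ be continuous from $P$ into $\mathrm{Aff}(E,E)$. Let $\Gamma:\overline U\to2^P$ be upper semicontinuous with nonempty closed convex values. Then for every $\varepsilon>0$ there exist $x\in\overline U$, $p\in\Gamma(x)$ and $t\in[0,1]$ such that*
$$\|x-tF_p(x)\|\le\varepsilon,\tag{3.4}$$
*and either $t=1$ or $x\in\partial U$.*

*Proof.* We use the cut-off argument of topological transversality (see [18]). We may assume that $B_\varepsilon\subseteq U$. Let $\Sigma$ be the set of $x\in\overline U$ satisfying (3.4) for some $t\in[0,1]$ and $p\in\Gamma(x)$. It is closed, since $P$ is compact and $\Gamma$ has closed graph. If $\Sigma$ meets $\partial U$, there is nothing to prove.

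Otherwise, choose a continuous $\theta:E\to[0,1]$ equal to $1$ on $\Sigma$ and to $0$ outside $U$, and put
$$\Gamma'(x)=\begin{cases}\{\theta(x)\}\times\Gamma(x),&x\in U;\\ \{0\}\times P,&x\notin U.\end{cases}$$
This mapping has closed graph and convex values in the compact set $[0,1]\times P$, so it is upper semicontinuous.

Fix $R>1$ with $U\subseteq B_{R-1}$, and let $0<\delta<1$. Let $(\tau,q):E\to[0,1]\times P$ be given by Lemma 2.2 for $\Gamma'$ and $\delta$. Then $\tau(y)<\delta$ for $\|y\|\ge R$. By compactness, there are a continuous partition of unity $\psi_1,\dots,\psi_d$ on $P$ and $a_1,\dots,a_d\in\mathrm{Aff}(E,E)$ with $\|F_p-\sum_i\psi_i(p)a_i\|\le\delta$ on $P$.

Apply Lemma 3.1 to the $a_i$ and to $g_i(y)=(\tau(y)-\delta)_+\psi_i(q(y))$. We obtain $y\in B_R$ with
$$\|y-(\tau(y)-\delta)_+F_{q(y)}(y)\|\le(1+R)\delta.$$
The triple $(y,(\tau(y)-\delta)_+,q(y))$ lies within $2\delta$, in each component, of a point $(x,t,p)$ of the graph of $\Gamma'$. The mapping $(x,t,p)\mapsto x-tF_p(x)$ is uniformly continuous on $B_{R+1}\times[0,1]\times P$. Hence this point satisfies (3.4) if $\delta$ is small enough.

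If $x\notin U$, then $t=0$ and $x\in B_\varepsilon\subseteq U$, which is absurd. So $x\in U$ and $p\in\Gamma(x)$. Therefore $x\in\Sigma$ and $t=\theta(x)=1$. ∎

**Corollary 3.1** *Let $K$ be a bounded closed convex set with nonempty interior in a Banach space $E$. Let $F:K\to2^E$ be of affine type, with $F(x)\subseteq K$ for $x\in\partial K$. Then*
$$\inf_{x\in K}\mathrm{dist}(x,F(x))=0.$$

*Proof.* After a translation, $0\in U=\mathrm{int}\,K$. Apply Theorem 3.1 with $P=\overline{\mathrm{co}}\,\widehat F(K)$, $F_p=p$ and $\Gamma=\widehat F$. We get $x_n\in K$, $y_n\in F(x_n)$ and $t_n\in[0,1]$ with $x_n-t_ny_n\to0$, where $t_n=1$ or $x_n\in\partial K$. In the second case, the Minkowski functional $\mu$ of $K$ gives
$$1=\mu(x_n)\le t_n+\mu(x_n-t_ny_n).$$
Thus $t_n\to1$. Since $\{y_n\}$ is bounded, $x_n-y_n\to0$. ∎

**Remark 3.1** If $F$ is a compact mapping, the approximate fixed points have a convergent subsequence, and we recover the theorems of Schauder and Rothe on $K$. We make no claim here for convex sets with empty interior.

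The next corollary shows that Lemma 3.1 adds to Brouwer's theorem even in finite dimension, because the bound it gives is independent of the space.

**Corollary 3.2** *For all $d$, $\kappa$ and $\varepsilon>0$ there is an integer $n$ with the following property. Suppose that, in Lemma 3.1, the numbers $R$, $\|L_i\|$, $\|b_i\|$, $\sup|g|$ and the Lipschitz constant of $g$ are at most $\kappa$. Then (3.1) holds for some $y$ in the span of the vectors $L_{i_1}\cdots L_{i_l}b_j$ with $0\le l\le n$.*

*Proof.* Otherwise, choose a counterexample for each $n$ and form the Banach space ultraproduct along a free ultrafilter. The operators, the vectors and the functions $g$ pass to it. Apply Lemma 3.1, with $\varepsilon/2$, in the closed invariant subspace spanned by all the vectors $L_{i_1}\cdots L_{i_l}b_j$. By continuity, some finite linear combination of these vectors has residual less than $\varepsilon$. The same combination satisfies (3.1) in the $n$-th counterexample for infinitely many $n$, a contradiction. ∎

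From now on, $E$ is a Hilbert space and $Z$ is finite-dimensional. We use the following hypotheses.

$(H_1)$ Each $C(x)\ne Z$ is a closed convex cone, all the $C(x)$ contain a fixed ball about $e$, and $M(x)=Z\setminus(-\mathrm{int}\,C(x))$ has closed graph.

$(H_2)$ $T$ is of affine type, and $\eta(y,x)=N(x)(y-x)$ for a compact mapping $N:E\to L(E,E)$.

$(H_3)$ $H(x,y)=\langle G(x),y-x\rangle+\Theta(x)(y-x,y-x)$, where $G:E\to L(E,Z)$ is of affine type and the bounded bilinear mapping $\Theta(x)$ depends continuously on $x$. Moreover, $H$ is vector $0$-diagonally convex in the second argument.

$(H_4)$ $D(x)=\{y:c(x,y)\le0\}$, where $c:E\times E\to\mathbb R$ is continuous and convex in $y$. There is a mapping $\nabla:E\to2^E$ of affine type such that
$$(\nu\,|\,y-x)\le c(x,y)-c(x,x),\qquad x,y\in E,\ \nu\in\nabla(x).$$

For a given $R>0$, we also use the Slater condition:

$(S_R)$ There is $\sigma>0$ such that every $x\in B_R$ admits $y\in B_R$ with $c(x,y)\le-\sigma$.

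**Remark 3.2** Hypothesis $(H_4)$ holds for finitely many moving quadratic constraints, that is, for
$$c(x,y)=\max_{1\le j\le k}\big[(Q_j(x)y|y)+(m_j(x)|y)+r_j(x)\big].$$
Here $Q_j:E\to L(E,E)$ is a compact mapping with self-adjoint positive semidefinite values, $m_j$ is of affine type, and $r_j$ is continuous. One takes for $\widehat\nabla(x)$ the convex hull of the affine mappings $2Q_j(x)+\widehat m_j(x)$ over the indices $j$ attaining the maximum at $y=x$. This covers $D(x)=m(x)+K$, where $K$ is defined by finitely many continuous convex quadratic inequalities and $m$ is any bounded linear operator.

**Theorem 3.2** *Let $E$ be a Hilbert space and $Z$ be finite-dimensional. Suppose that $(H_1)$–$(H_4)$ and $(S_R)$ hold. Then GVQVLIP has an $\varepsilon$-solution on $B_R$ for every $\varepsilon>0$.*

*Proof.* Define
$$\Delta(x)=\{\xi\in Z^*:\ \xi(e)=1,\ \xi\ge0\text{ on }C(x),\ \xi(\Theta(x)(u,u))\ge0\text{ for all }u\in E\}.$$
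We first show that $\Delta(x)\neq\emptyset$. Definition 2.2, applied to the points $x\pm u_i$ with weights $\alpha_i/2$, shows that the convex cone $\mathrm{co}\{\Theta(x)(u,u):u\in E\}$ misses $-\mathrm{int}\,C(x)$. A suitably normalized separating functional belongs to $\Delta(x)$.

The sets $\Delta(x)$ are convex, and they are uniformly bounded by $(H_1)$. If $x_n\to x$ and $z\in\mathrm{int}\,C(x)$, then $z\in\mathrm{int}\,C(x_n)$ for large $n$, because $M$ has closed graph. Together with the continuity of $\Theta$, this shows that $\Delta$ has closed graph.

Next we fix the constants. For $x\in B_R$, $\xi\in\Delta(x)$ and $s\in T(x)$, let $v\in E$ represent the functional $\xi\circ(sN(x)+G(x))$. These vectors satisfy a uniform bound $\|v\|\le\beta$. Put $\Lambda=(2R\beta+2)/\sigma$. Let $\beta_1$ be a uniform bound for $\|v+\lambda\nu\|$ with $0\le\lambda\le\Lambda$ and $\nu\in\nabla(x)$, and put $t_0=R/(2R+2\beta_1)$. Choose $0<\delta<R/2$ with
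$$(2R/t_0+\Lambda)\delta\le\min\{1,\varepsilon\},$$
and set
$$\lambda(x)=\Lambda\min\{1,(1+c(x,x)/\delta)_+\}.$$

For $x\in B_R$ let
$$\Gamma(x)=\Delta(x)\times\widehat T(x)\times\{(N(x),\widehat G(x),\lambda(x))\}\times\widehat\nabla(x).$$
This mapping has closed graph and nonempty convex values in a compact convex set $P$, so it is upper semicontinuous. For $p=(\xi,a,N,a_1,\lambda,a_2)\in P$, define $f_p\in\mathrm{Aff}(E,E)$ by
$$(f_p(x)\,|\,u)=\xi\big(\langle a(x),Nu\rangle+\langle a_1(x),u\rangle\big)+\lambda\,(a_2(x)\,|\,u).$$
The mapping $p\mapsto f_p$ is continuous. Apply Theorem 3.1 to $F_p=I-f_p$ on the open ball of radius $R$. We obtain $x\in B_R$, $\xi\in\Delta(x)$, $s\in T(x)$, $\nu\in\nabla(x)$ and $t\in[0,1]$ such that $f=v+\lambda(x)\nu$ satisfies
$$\|(1-t)x+tf\|\le\delta,\qquad\text{with } t=1\text{ or }\|x\|=R.$$

If $t<1$, then $(1-t)R\le\delta+t\beta_1$. So $t\ge t_0$ in both cases. Also $(1-t)(x|y-x)\le0$ for $y\in B_R$. Hence
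$$(f\,|\,y-x)\ge-2R\delta/t_0,\qquad y\in B_R.$$
Since $\lambda(x)>0$ implies $c(x,x)>-\delta$, hypothesis $(H_4)$ gives
$$(v\,|\,y-x)+\lambda(x)c(x,y)\ge-\min\{1,\varepsilon\},\qquad y\in B_R.\tag{3.5}$$

Taking in (3.5) the point $y$ given by $(S_R)$, we find $\sigma\lambda(x)\le2R\beta+1<\sigma\Lambda$. By the definition of $\lambda$, this forces $c(x,x)<0$, so $x\in D(x)$.

Finally, let $y\in D(x)\cap B_R$. By (3.5) and the definition of $\Delta(x)$,
$$\xi\big(\langle s,\eta(y,x)\rangle+H(x,y)+\varepsilon e\big)\ge(v\,|\,y-x)+\varepsilon\ge0.$$
Since $\xi$ is negative on $-\mathrm{int}\,C(x)$, this proves (2.2). ∎

**Corollary 3.3** *Let $K$ be a nonempty bounded subset of a Hilbert space $E$ of the form $K=\{y:c_j(y)\le0,\ j=1,\dots,k\}$, where the $c_j$ are continuous convex polynomials of degree at most two. Let $T:K\to E$ be of affine type, for instance $Tx=Ax+b$ with any $A\in L(E,E)$. Then (2.3) has a solution $\bar x\in K$ for every $\varepsilon>0$.*

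*Proof.* We may assume that $0\in K\neq\{0\}$. Replace $E$ by the closed span of $K$, and compose $T$ with the orthogonal projection onto it. A polynomial that vanishes on a convex set vanishes on its affine hull. So the constraints that vanish identically on $K$ now vanish on $E$, and they can be dropped. Each remaining $c_j$ is negative at some point of $K$, and all are negative at the average of these points. Thus $(S_R)$ holds for $c=\max_jc_j$ whenever $K\subseteq B_R$.

Extend $T$ to $E$ by composing $\widehat T$ with the metric projection onto $K$. The conclusion follows from Remark 3.2 and Theorem 3.2. ∎

**Remark 3.3** For a single linear operator on a ball, Corollary 3.3 can be read off from the resolvent. Its interest lies in allowing several constraints and variable coefficients. For example, consider finitely many players whose strategy sets are as in Corollary 3.3. Suppose that each cost is convex in the player's own strategy and is a $C^1$ function of finitely many continuous quadratic polynomials of the joint strategy. The partial gradients form a mapping of affine type, so an $\varepsilon$-Nash equilibrium exists for every $\varepsilon>0$, however strong the coupling between the players.

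We now pass to exact solutions. Call a sequence *norm escaping* if it eventually leaves every norm compact set, that is, if it has no convergent subsequence.

**Theorem 3.3** *Let $E$ be a Hilbert space, $Z$ be finite-dimensional, and $X_n=B_{R_n}$ with $R_n\uparrow\infty$. Suppose that $(H_1)$–$(H_4)$ hold and that $(S_{R_n})$ holds for all $n$. Suppose also that, for some positive numbers $\varepsilon_n$,*

$(A)$ *for each norm escaping sequence $\{x_n\}$ with $x_n\in D(x_n)\cap X_n$, there is $m$ such that every $s\in T(x_m)$ admits $z\in D(x_m)\cap X_m$ with*
$$\langle s,\eta(z,x_m)\rangle+H(x_m,z)+\varepsilon_me\in-\mathrm{int}\,C(x_m).$$

*Then GVQVLIP has a solution.*

*Proof.* Condition $(A)$ is preserved when the $\varepsilon_n$ are decreased, so we may assume that $\varepsilon_n\to0$. By Theorem 3.2, there is an $\varepsilon_n$-solution $x_n$ on $X_n$, with a corresponding $s_n=a_n(x_n)$, $a_n\in\widehat T(x_n)$. By $(A)$, the sequence $\{x_n\}$ is not norm escaping. Passing to a subsequence, we have $x_n\to\bar x$ and $a_n\to a\in\widehat T(\bar x)$. Then $s_n\to\bar s=a(\bar x)\in T(\bar x)$ and $c(\bar x,\bar x)\le0$.

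Let $c(\bar x,y)<0$. Then $y\in D(x_n)\cap X_n$ for large $n$, so
$$\langle s_n,\eta(y,x_n)\rangle+H(x_n,y)+\varepsilon_ne\in M(x_n).$$
Since $M$ has closed graph, $\langle\bar s,\eta(y,\bar x)\rangle+H(\bar x,y)\in M(\bar x)$. By the Slater condition and convexity, such points $y$ are dense in $D(\bar x)$. As $M(\bar x)$ is closed, (2.1) follows. ∎

**Remark 3.4** Condition $(A)$ corresponds to condition $(A_1)$ of [4, Theorem 3.1], with escape from norm compact sets and with an arbitrarily small margin $\varepsilon_m$. Here the sets $X_n$ need not be compact in the topology for which the data are continuous. In exchange, the data have the structure $(H_2)$–$(H_4)$, so neither theorem contains the other.

We end with three examples.

**Example 3.1** (cf. [8]) *Exact solutions need not exist.* Let $K$ be the unit ball of $L^2(0,1)$ and
$$(Tx)(r)=-r\,x(r)+(1-r)/2.$$
A solution of (2.3) with $\varepsilon=0$ satisfies $Tx+\lambda x=0$, where $\lambda\ge0$ and $\lambda(1-\|x\|)=0$. Hence $x(r)=(1-r)/(2(r-\lambda))$. For $\lambda<1$ this function is not in $L^2$, and for $\lambda\ge1$ it has norm at most $1/2$. So there is no solution. Thus $\varepsilon$ cannot be taken to be $0$ in Theorem 3.2, and the margin in $(A)$ cannot be omitted.

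**Example 3.2** *The operator norm in Definition 2.1 cannot be replaced by the strong operator topology.* We use the contraction of Dixmier and Douady [19]. On $L^2(0,1)$, for $0\le t\le1$, let $(V_tx)(r)=x(r/t)$ for $r<t$ and $(V_tx)(r)=0$ otherwise. The path $t\mapsto V_t$ is strongly continuous. Put
$$Tx=V_tx+\mathbf 1_{(t,1)},\qquad t=\min\{1,4\|x\|^2\}.$$
If $\|x\|\ge1/2$, then $Tx=x$. If $\|x\|\le1/2$, then $\|Tx\|^2=t^2/4+1-t\ge1/4$. Hence $I-T$ vanishes on the unit sphere and has no approximate fixed points. Moreover,
$$\sup_{y\in B_1}(Tx\,|\,x-y)=(Tx\,|\,x)+\|Tx\|\ge1/4,\qquad x\in B_1.$$

**Example 3.3** *Corollary 3.3 fails for countably many linear constraints, even when $T$ is affine.* By [10], there are $k,\delta>0$ and a $k$-Lipschitz self-mapping $\varphi$ of the unit ball $B_1$ of $\ell^2$ with $\|x-\varphi(x)\|\ge\delta$ on $B_1$. In $\ell^2\times\ell^2\times\mathbb R$, let
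$$K=\overline{\mathrm{co}}\{(x,\varphi(x),\|x\|^2):x\in B_1\},\qquad T(u,v,r)=(-2v,0,1).$$
The bounded set $K$ is a countable intersection of closed half-spaces.

Let $z=(u,v,r)=\sum_i\alpha_i(x_i,\varphi(x_i),\|x_i\|^2)$ be a convex combination, and put $z'=(v,\varphi(v),\|v\|^2)\in K$. Since $\delta\le\|v-\varphi(v)\|\le k\sum_i\alpha_i\|x_i-v\|$, we have
$$(Tz\,|\,z'-z)=-\sum_i\alpha_i\|x_i-v\|^2\le-\delta^2/k^2 .$$
By continuity, $(Tz\,|\,z'-z)\le-\delta^2/k^2$ for every $z\in K$.
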